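# How close to efficiency can an importance index for $k$-ary games be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the importance index of Ridaoui, Grabisch and Labreuche for $k$-ary games with $n$ attributes and $k\ge2$. Over normalized monotone games, the ratio of its largest to its smallest total importance, which we call its distortion, is $k^n-(k-1)^n$. We determine how far this ratio can be reduced by a monotone index satisfying their linearity, null, symmetry and invariance axioms, when their modified efficiency axiom is required only for models whose terms involve at most $r$ attributes. For $r=2$ we find the optimum for every $n$: it is at most $(2k-1)^2$ and tends to this value. For fixed $k$ and $r\ge3$ it is asymptotic to $\gamma_{k,r}\,n^{\lfloor (r-1)/2\rfloor}$, with an explicit constant. If moreover the removal of a null attribute must not affect the others, then $(2k-1)^2$ is still achievable for $r=2$, but for $r\ge3$ the distortion is at least $k^{n-1}$. The original index is then optimal within a factor $k$.

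## 1 Introduction

In MultiCriteria Decision Analysis, an importance index summarizes a numerical model by one number per attribute. For a capacity, the usual choice is the Shapley value [13]. It is efficient, so its components can be read as shares of a fixed total.

For attributes with levels $0,\dots,k$, Ridaoui, Grabisch and Labreuche [11] proposed an index measuring the average variation of the model along each attribute. They had in mind Generalized Additive Independence (GAI) models, which need not be monotone, and for this reason they replaced classical efficiency by another axiom. But efficiency is then lost on monotone models too, where it does have a meaning. We shall see that the total importance of a normalized monotone model can vary by a factor $k^n-(k-1)^n$.

GAI models are useful mainly when each term involves few attributes, say at most $r$. One may therefore keep the index of [11] on these models, and look for an extension to all games that is closer to efficiency. We determine the best that can be done, among monotone indices satisfying the other axioms of [11].

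- For $r=2$, the exponential factor can be replaced by $(2k-1)^2$, and by no smaller bound independent of $n$ (Theorem 1).
- For fixed $k$ and $r\ge3$, the best factor has order $n^{\lfloor(r-1)/2\rfloor}$, and we find its leading constant. Giving up linearity, symmetry and invariance, while keeping Young's strong monotonicity, gains asymptotically nothing for even $r$ and a factor $2$ for odd $r$ (Theorem 2).
- If null attributes can be removed without effect, then for $r\ge3$ the index of [11] can be improved by at most a factor $k$ (Theorem 3).

Section 2 fixes the notation, and Section 3 defines the distortion. The lower bounds and the matching constructions are in Section 4. We interpret them in Section 5 and discuss earlier work in Section 6.

## 2 Preliminaries

Let $n,k\ge2$, $N=\{1,\dots,n\}$ and $L=\{0,\dots,k\}^N$. Throughout,
$$\nu=n-1,\qquad p=1/k,\qquad Y=\{0,\dots,k\}^\nu .$$
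A *game* is a function $v:L\to\mathbb R$ with $v(0_N)=0$. A *capacity* is a nondecreasing game with $v(k_N)=1$. A game is *$r$-additive* if it is a sum of functions of at most $r$ attributes each [5]. For $y\in Y$, the alternative $(y,j_i)$ has level $j$ on attribute $i$ and levels $y$ elsewhere. We put
$$\Delta_iv(y,j)=v(y,(j+1)_i)-v(y,j_i)\qquad(0\le j<k).$$
An *index* $\psi$ assigns a vector $\psi(v)\in\mathbb R^N$ to each game. Its total is $\psi_N(v)=\sum_i\psi_i(v)$.

For a vector of levels, let $A$ be the number of components equal to $0$, let $B$ be the number equal to $k$, and let $S=A+B$. For a measure $P$ on $Y$, write $P[f]=\sum_yP(y)f(y)$. If $P$ is symmetric under permutations of the coordinates, it defines the index
$$\psi^P_i(v)=\sum_{y\in Y}P(y)\big(v(y,k_i)-v(y,0_i)\big).$$

We call $P$ *regular* if $P(y)$ depends only on $A(y)$ and $B(y)$. In that case, a given pattern on $d$ coordinates, containing $a$ zeros and $b$ levels $k$, has mass
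$$\frac{P\big[(A)_a(B)_b(\nu-S)_{d-a-b}\big]}{(\nu)_d\,(k-1)^{d-a-b}},\tag{1}$$
where $(x)_a$ is the falling factorial. So the marginals of a regular measure on $d$ coordinates are determined by the moments of $(A,B)$ of degree at most $d$. Conversely, a polynomial of degree $d$ in $(A,B)$ is a sum of functions of at most $d$ coordinates.

For $a,b\ge0$ with $a+b\le1$, let $\pi_{a,b}$ be the law on $\{0,\dots,k\}$ with mass $a$ at $0$, mass $b$ at $k$, and equal masses at the other levels. Let $U_s$ be the regular probability under which $S=s$ and $B$ is uniform on $\{0,\dots,s\}$. The Beta integral gives, for $0<\lambda\le1$,
$$P_\lambda:=\int_0^1\pi_{\lambda(1-t),\lambda t}^{\otimes\nu}\,dt=\sum_{s=0}^{\nu}\binom\nu s\lambda^s(1-\lambda)^{\nu-s}\,U_s.\tag{2}$$
Put $P^*=P_p$ and $\Phi=\psi^{P^*}$. Since $P^*(y)=k^{-\nu}A!\,B!/(S+1)!$, the index of [11] is $k^\nu\Phi$. The index $\psi^{P_1}$ is the value of Grabisch and Lange [7].

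We use the axioms of [11] in the form given in [12, Section 4], where invariance is stated for one attribute at a time. We rescale the last one by $k^{-\nu}$.

> **(L)** $\psi$ is linear.
>
> **(N)** If $\Delta_iv=0$, then $\psi_i(v)=0$.
>
> **(S)** Permuting the attributes permutes the components of $\psi$ accordingly.
>
> **(I)** If, for some $i$, $\Delta_iv(y,j)=\Delta_iw(y,(j-1)\bmod k)$ for all $y,j$, then $\psi_i(v)=\psi_i(w)$.
>
> **(E)** $\psi_N(v)=k^{-\nu}\sum_{x\in\{0,\dots,k-1\}^N}\big(v(x+1_N)-v(x)\big)$.

By [11] and [12, Theorem 2], the first four axioms hold exactly for the indices $\psi^P$ with $P$ a symmetric signed measure, and all five hold exactly for $\Phi$.

## 3 Distortion of an index: what can we hope for?

Let $c(\psi)$ and $C(\psi)$ be the infimum and the supremum of $\psi_N(v)$ over all capacities $v$. The *distortion* of $\psi$ is
$$D(\psi)=C(\psi)/c(\psi),$$
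with $D(\psi)=\infty$ if $c(\psi)\le0$. It is unchanged by positive rescaling, and it equals $1$ when $\psi$ is efficient in the classical sense.

We write $c(P)$ and $C(P)$ when $\psi=\psi^P$. On nonnegative measures both are nondecreasing and positively homogeneous, $c$ is superadditive, and $C$ is subadditive.

**Lemma 1.** *Let $h:\{0,\dots,\nu\}\to\mathbb R_+$ have sum $1$. Then $w_h(x)=\sum_{a=A(x)}^{\nu}h(a)$ is a capacity, with $\Delta_iw_h(y,j)=h(A(y))\,\mathbf 1_{j=0}$. For every symmetric $P$ and every $a\in\{0,\dots,\nu\}$,*
$$c(P)\le nP(A=a)\le C(P),\qquad c(P)\le nP(B=a)\le C(P).\tag{3}$$

*Proof.* Raising attribute $i$ by one level changes $A$ only when it leaves level $0$. This gives the first assertion, and $\psi^P_N(w_h)=nP[h(A)]$. Take for $h$ the indicator of $\{a\}$. For $B$, use the capacity $\mathbf 1_{B(x)>a}$. ∎

**Lemma 2.** *We have $C(U_s)\le n/(s+1)$ and $c(U_\nu)=C(U_\nu)=1$. Consequently $C(P_\lambda)\le(1-(1-\lambda)^n)/\lambda$.*

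*Proof.* For $R\subseteq N$ of size $s+1$ and $z\in\{1,\dots,k-1\}^{N\setminus R}$, restrict $v$ to the cube $\{0,k\}^R\times\{z\}$. The number $\psi_i^{U_s}(v)$ is the mean of the Shapley value of $i$ in these cubes, over all $R\ni i$ and all $z$. By efficiency of the Shapley value,
$$\psi_N^{U_s}(v)=\binom\nu s^{-1}\sum_{|R|=s+1}\operatorname{mean}_z\big(v(k_R,z)-v(0_R,z)\big).$$
For a capacity, this is at most $\binom n{s+1}/\binom\nu s=n/(s+1)$, and it equals $1$ if $s=\nu$. The last assertion follows from (2). ∎

**Proposition 1.** *We have $c(\Phi)=k^{-\nu}$ and $C(\Phi)=k(1-(1-p)^n)$. Hence $D(\Phi)=k^n-(k-1)^n$.*

*Proof.* Since $P^*\ge p^\nu U_\nu$, Lemma 2 gives $c(\Phi)\ge p^\nu$ and the upper bound on $C(\Phi)$. The reverse inequalities follow from (3) for $A$, with $a=\nu$ and $a=0$. ∎

The Grabisch–Lange value is at the other extreme. It has distortion $1$ and agrees with $\Phi$ on additive games, but it ignores all intermediate levels. Our aim is to find what lies between the two.

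## 4 Lower bounds and constructions

We first add Weber's monotonicity axiom [15], which $\Phi$ satisfies.

> **Monotonicity axiom (M):** If $v$ is nondecreasing, then $\psi_i(v)\ge0$ for all $i$.

Next we restrict (E) to models with small terms. Let $2\le r\le n$.

> **Efficiency of order $r$ (E$_r$):** The identity (E) holds for every $r$-additive game.

An index is *$r$-admissible* if it satisfies (L), (N), (S), (I), (M) and (E$_r$). Let $D_{n,r}$ be the infimum of the distortions of $r$-admissible indices.

**Proposition 2.** *An index is $r$-admissible if and only if it equals $\psi^P$, where $P$ is a symmetric probability with the same marginals as $P^*$ on $r-1$ coordinates. It then coincides with $\Phi$ on all $r$-additive games.*

*Proof.* The first four axioms give $\psi=\psi^P$. For $y\in Y$, let $v$ be the indicator of the set of $x$ such that either $x_{-i}\ge y$ and $x_{-i}\ne y$, or $x=(y,k_i)$. This game is nondecreasing, and $\psi^P_i(v)=P(y)$. So $\psi^P$ determines $P$, and (M) is equivalent to $P\ge0$.

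If $v$ is $r$-additive, then $\Delta_iv(\cdot,j)$ is a sum of functions of at most $r-1$ coordinates. Equality of the marginals thus gives $\psi(v)=\Phi(v)$, and hence (E$_r$).

Conversely, assume (E$_r$), and let $d$ be the difference of the marginals of $P$ and $P^*$ on $r-1$ coordinates. For $y\in\{0,\dots,k\}^{r-1}$, apply (E$_r$) to the indicator of $\{(x_1,\dots,x_r)=(y,0)\}$, minus its value at $0_N$. We obtain
$$(A(y)+1)\,d(y)=B(y)\,d(y'),$$
where $y'$ results from $y$ by changing one level $k$ into $0$. The right side is zero if $B(y)=0$. By induction on $B(y)$, we get $d=0$. ∎

This is enough to solve the case of pairwise terms.

**Theorem 1.** *Let $n,k\ge2$, $\mu=\nu/(2k)$ and $s=\lfloor\mu\rfloor$. Then*
$$D_{n,2}=1+\frac{n(\nu-2\mu)}{(s+1)(2\mu-s)},$$
*which tends to $(2k-1)^2$ as $n\to\infty$ with $k$ fixed. Moreover, the index*
$$\Psi=\frac1{2k-1}\,\psi^{P_1}+\frac{2k-2}{2k-1}\,\psi^{P_{1/(2k)}}$$
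*is $2$-admissible and satisfies $\frac1{2k-1}\le\Psi_N(v)\le2k-1$ for every capacity $v$. In particular, $D_{n,2}\le(2k-1)^2$.*

*Proof.* If $\psi^P$ is $2$-admissible, then $P[A]=P^*[A]=\mu$, that is,
$$\sum_{a>\mu}(a-\mu)P(A=a)=\sum_{a\le\mu}(\mu-a)P(A=a).\tag{4}$$
By (3),
$$D(\psi^P)\ge\rho:=\frac{\sum_{\mu<a\le\nu}(a-\mu)}{\sum_{0\le a\le\mu}(\mu-a)}.$$

Now take $P=\theta U_\nu+(1-\theta)U_s$, with $\theta=(2\mu-s)/(\nu-s)\in(0,1)$. This probability is regular and has $P[A]=P[B]=\mu$. By (1) and Proposition 2, it defines a $2$-admissible index. Lemma 2 gives $c(P)\ge\theta$ and
$$C(P)\le C_0:=\theta+(1-\theta)\frac n{s+1}.$$
Furthermore, $nP(A=a)$ equals $C_0$ for $a\le\mu$ and $\theta$ for $a>\mu$. So (4) yields $\rho=C_0/\theta$. This is the stated formula, and its limit is $1+4k(k-1)=(2k-1)^2$.

The probability defining $\Psi$ is regular. Under it, $A$ and $B$ both have mean
$$\frac\nu2\Big(\frac1{2k-1}+\frac{2k-2}{2k-1}\cdot\frac1{2k}\Big)=\mu,$$
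so $\Psi$ is $2$-admissible. Lemma 2 gives $c(\Psi)\ge1/(2k-1)$ and $C(\Psi)\le(1+2k(2k-2))/(2k-1)=2k-1$. ∎

We turn to $r\ge3$. Until the end of Theorem 2, $k$ and $r$ are fixed and $n\to\infty$. Put
$$m=\Big\lfloor\frac{r-1}2\Big\rfloor,\qquad\sigma^2=p(1-p),\qquad z(s)=\frac{s-p\nu}{\sigma\sqrt\nu},\qquad Z=z(S),\qquad T=\frac{B-A}\nu .$$
Under $P^*$, the variable $S$ is binomial, and given $S$ the variable $B$ is uniform. Hence $(Z,T)$ converges in law and in all moments to $(G,W)$, where $G$ is standard Gaussian and $W$ is independent of $G$ and uniform on $[-p,p]$.

Let $H_m$ be the monic Hermite polynomial of degree $m$ for the law of $G$. Its zeros are real and symmetric about $0$, and $\mathbb E H_m(G)^2=m!$. The constant governing the problem is
$$J=\begin{cases}2\sigma^{-2m}\int_p^1(\lambda-p)^{2m}\,d\lambda&\text{if }r=2m+1,\\[2pt]2\sigma^{-2m}\int_p^1\frac\lambda p(\lambda-p)^{2m}\,d\lambda&\text{if }r=2m+2.\end{cases}$$

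We prove the lower bound for a larger class, defined by Young's axiom [16].

> **Strong monotonicity axiom (SM):** If $\Delta_iv\le\Delta_iw$ everywhere, then $\psi_i(v)\le\psi_i(w)$.

An *$r$-extension* is any index, linear or not, that satisfies (SM) and coincides with $\Phi$ on $r$-additive games. By Proposition 2, every $r$-admissible index is an $r$-extension.

**Proposition 3.** *Let $r\ge3$. Every $r$-extension $\psi$ satisfies*
$$C(\psi)\ge k-o(1),\qquad c(\psi)\le(2+o(1))\frac{m!}{J\,n^m}.$$
*The factor $2$ can be replaced by $1$ if $r$ is even or if $\psi$ is $r$-admissible. The error terms do not depend on $\psi$.*

*Proof.* Let $h\ge0$ be a nonzero function on $\{0,\dots,\nu\}$, and let $Q$ be a polynomial of degree at most $r-1$ in $(A,B)$. We claim that
$$h(A)\le Q\ \Rightarrow\ c(\psi)\sum_ah(a)\le nP^*[Q],\qquad h(A)\ge Q\ \Rightarrow\ C(\psi)\sum_ah(a)\ge nP^*[Q].\tag{5}$$
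After scaling $h$ and $Q$, we may assume that $h$ has sum $1$. The game $u(x)=\mathbf 1_{x_i\ge1}Q(x_{-i})$ is $r$-additive, so $\psi_i(u)=P^*[Q]$. Also $\Delta_iu(y,j)=Q(y)\mathbf 1_{j=0}$. Comparing $u$ with $w_h$ by (SM) and summing over $i$ proves (5).

*The bound on $C$.* Take $h(a)=\mathbf 1_{a\le p\nu+\nu^{3/4}}$ and $Q=1-(S-p\nu)^2/\nu^{3/2}$. Since $A\le S$, we have $h(A)\ge Q$. As $P^*[Q]\to1$ and $\sum_ah(a)\sim p\nu$, we get $C(\psi)\ge k-o(1)$.

*The bound on $c$.* Let $\zeta\ge0$ be the largest zero of $H_m$. Put $g(s)=H_m(z(s))^2$ if $z(s)\ge\zeta$, and $g(s)=0$ otherwise. This function is nonnegative and convex, and $g(0)=0$. It is therefore superadditive on $\mathbb R_+$, and
$$g(A)+g(B)\le g(S)\le H_m(Z)^2.\tag{6}$$
Moreover $\nu^{-m}g(\lambda\nu)\to\sigma^{-2m}(\lambda-p)_+^{2m}$ uniformly for $\lambda\in[0,1]$.

If $r$ is odd, take $h=g$ and $Q=H_m(Z)^2$. Then $\sum_ah(a)\sim J\nu^{m+1}/2$ and $P^*[Q]\to m!$, so (5) gives the bound with factor $2$. If in addition $\psi=\psi^P$ is $r$-admissible, then both parts of (3), with (6), give
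$$2c(P)\sum_ag(a)\le nP[g(A)+g(B)]\le nP[Q]=nP^*[Q].$$
This removes the factor $2$.

If $r$ is even, take $h(a)=\frac a{p\nu}g(a)$ and $Q=\frac A{p\nu}H_m(Z)^2$. Again $h(A)\le Q$ and $\sum_ah(a)\sim J\nu^{m+1}/2$. The symmetry between $A$ and $B$ gives
$$P^*[Q]=\tfrac12P^*\big[\tfrac S{p\nu}H_m(Z)^2\big]\to m!/2 .$$
So (5) gives the bound with factor $1$. ∎

For the construction, we need measures that guarantee a positive total. They come from a variant of Owen's diagonal formula [9].

**Lemma 3.** *Let $(a(\tau),b(\tau))$ be a piecewise linear path from $(1,0)$ to $(0,1)$, with $a+b\le1$ and with $-a',b'\in[\eta,1]$ for some $\eta>0$. Put $\pi_\tau=\pi_{a(\tau),b(\tau)}$ and $\Gamma=\int\pi_\tau^{\otimes\nu}d\tau$. Then $c(\Gamma)\ge1$ and $C(\Gamma)\le1/\eta$.*

*Proof.* For $1\le j\le k$, the mass of $\{j,\dots,k\}$ under $\pi_\tau$ is
$$q_j=\frac{k-j}{k-1}(1-a)+\frac{j-1}{k-1}\,b,$$
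so $q_j'\in[\eta,1]$. For a capacity $v$, the expectation $\pi_\tau^{\otimes n}[v]$ goes from $0$ to $1$ along the path. Integrating its derivative gives
$$1=\sum_{i\in N}\sum_{j=1}^k\int q_j'(\tau)\,\pi_\tau^{\otimes\nu}\big[\Delta_iv(\cdot,j-1)\big]\,d\tau.\tag{7}$$
All increments are nonnegative, and replacing every $q_j'$ by $1$ turns the right side into $\psi^\Gamma_N(v)$. ∎

**Proposition 4.** *Let $r\ge3$ and $\delta>0$. For all large $n$, there is an $r$-admissible index with*
$$C\le k+\delta,\qquad c\ge(1-\delta)\frac{m!}{J\,n^m}.$$
*If $r$ is odd, there is also an $r$-extension with the same bound on $C$ and twice this bound on $c$.*

*Proof.* We put a small mass on a path, compensate for its moments by a Gauss quadrature, and then correct the remaining error. Fix $0<\varepsilon<p/2$, and put $\ell=1-p+\varepsilon$ and $\eta=\varepsilon/\ell$.

*Step 1: the path.* Consider the three segments
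$$(1,0)\to(p-\varepsilon,\varepsilon)\to(\varepsilon,p-\varepsilon)\to(0,1),$$
travelled with speeds $(-a',b')$ equal to $(1,\eta)$, $(1,1)$ and $(\eta,1)$ respectively. Write the measure of Lemma 3 as $\Gamma=\Lambda+\Lambda'$, where $\Lambda'$ comes from the middle segment. By (2), $\Lambda'\le pP^*$.

Each outer segment has duration $\ell$, and along it $a+b$ moves linearly between $1$ and $p$. Since $Z/\sqrt\nu$ is bounded, the law of large numbers gives
$$\nu^{-l/2}\Lambda[Z^l]\to\beta_l:=\frac{2\ell\,(1-p)^l}{(l+1)\,\sigma^l}.$$

If $r$ is odd, put $K=\Lambda$ and $J_\varepsilon=\beta_{2m}$.

If $r$ is even, put $s_0=\lfloor\varepsilon\nu\rfloor$ and $K=\Lambda+\kappa_nU_{s_0}$, where $\kappa_n$ is chosen so that $K[Z^{2m+1}]=0$. Then
$$\kappa_n\to\beta_{2m+1}\big(\sigma/(p-\varepsilon)\big)^{2m+1}>0,$$
and we put $J_\varepsilon=\beta_{2m}+\sigma\beta_{2m+1}/(p-\varepsilon)$.

In both cases $\nu^{-m}K[Z^{2m}]\to J_\varepsilon$, and $J_\varepsilon\to J$ as $\varepsilon\to0$. The mass of $K$ is bounded in $n$, and so is $C(K)$ by Lemmas 2 and 3.

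*Step 2: the quadrature.* Let $z_1,\dots,z_m$ be the zeros of $H_m$. Gauss quadrature [14, Section 3.4] provides positive weights $\omega_u$ such that $\sum_u\omega_uz_u^l=\mathbb EG^l$ for $l\le2m-1$. By symmetry this also holds for $l=2m+1$. Applying the quadrature to $H_m(z)^2-z^{2m}$ gives
$$\sum_u\omega_uz_u^{2m}=\mathbb EG^{2m}-m!.$$
Let $s_u=\lfloor p\nu+z_u\sigma\sqrt\nu\rfloor$ and $\theta=m!/J_\varepsilon$, and define
$$\widetilde P=\sum_{u=1}^m\omega_uU_{s_u}+\theta\nu^{-m}K.$$
We claim that
$$\widetilde P[Z^lT^j]\to\mathbb EG^l\cdot\mathbb EW^j\qquad\text{whenever }l+j\le r-1.\tag{8}$$
The first part of $\widetilde P$ contributes $(\sum_u\omega_uz_u^l)\,\mathbb EW^j$ in the limit. For the second part there are four cases.

- If $l<2m$, it contributes $O(\nu^{l/2-m})=o(1)$.
- If $(l,j)=(2m,0)$, it contributes $\theta J_\varepsilon=m!$ in the limit, which fills the deficit of the quadrature.
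- If $r$ is even and $(l,j)=(2m,1)$, it contributes $0$, because $K$ is invariant under exchanging the levels $0$ and $k$. Here $\mathbb EW=0$.
- If $r$ is even and $(l,j)=(2m+1,0)$, it contributes $0$ by the choice of $\kappa_n$.

This proves (8).

*Step 3: exact moments.* Let $e$ and $e'$ range over the monomials $Z^lT^j$ with $l+j\le r-1$. We look for
$$P=(1-\varepsilon)\widetilde P+\varepsilon fP^*,\qquad f=1+\mathbf 1_{|Z|\le1}\sum_{e'}\xi_{e'}e',$$
such that $P[e]=P^*[e]$ for every $e$. This is the linear system
$$\varepsilon\sum_{e'}P^*\big[\mathbf 1_{|Z|\le1}\,ee'\big]\,\xi_{e'}=(1-\varepsilon)\big(P^*[e]-\widetilde P[e]\big).$$
Its right side tends to $0$ by (8). Its matrix tends to a positive definite Gram matrix, because $(G,W)$ has a positive density on $[-1,1]\times[-p,p]$. So the system is solvable for large $n$, with $\xi\to0$. As $|T|\le1$, we get $f\to1$ uniformly.

Thus $P$ is nonnegative and regular. It has the same moments of $(A,B)$ as $P^*$ up to degree $r-1$, including total mass $1$. By (1) and Proposition 2, $\psi^P$ is $r$-admissible.

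*Step 4: the totals.* For large $n$ we have $\varepsilon fP^*\ge\theta\nu^{-m}\Lambda'$, and hence $P\ge(1-\varepsilon)\theta\nu^{-m}\Gamma$. Lemma 3 gives
$$c(P)\ge(1-\varepsilon)\,\theta\,\nu^{-m}.$$
By Lemma 2, and since $m\ge1$,
$$C(P)\le(1-\varepsilon)\Big(\max_u\frac n{s_u+1}+\theta\nu^{-m}C(K)\Big)+\varepsilon k\max f=k+o(1).$$
Taking $\varepsilon$ small proves the first assertion.

*Step 5: odd $r$ without invariance.* For $1\le j\le k$, let $\Lambda^j$ be obtained from $\Lambda$ by inserting the factor $q'_j(\tau)$ in its integral. The values of $q'_j$ on the two outer segments add up to $1+\eta$, so
$$\nu^{-m}\Lambda^j[Z^{2m}]\to(1+\eta)\beta_{2m}/2.$$
Repeat Steps 2 and 3 with $K=\Lambda^j$ and with $\theta'=2\theta/(1+\eta)$ in place of $\theta$. Only the first two cases of Step 2 occur. We obtain probabilities $P^j$ with the same marginals as $P^*$ on $r-1$ coordinates. Hence
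$$\psi_i(v)=\sum_{j=1}^kP^j\big[\Delta_iv(\cdot,j-1)\big]$$
is an $r$-extension.

For large $n$ we have $P^j\ge(1-\varepsilon)\theta'\nu^{-m}(\Lambda^j+\Lambda')$, and $q_j'=1$ on the middle segment. So (7) gives $c(\psi)\ge(1-\varepsilon)\theta'\nu^{-m}$. All the $P^j$ are dominated by the single measure
$$(1-\varepsilon)\Big(\sum_u\omega_uU_{s_u}+\theta'\nu^{-m}\Lambda\Big)+\varepsilon(1+o(1))P^*,$$
so $C(\psi)\le k+o(1)$ as in Step 4. Since $\eta\to0$ with $\varepsilon$, the proof is complete. ∎

We can now state the main result.

**Theorem 2.** *Fix $k\ge2$ and $r\ge3$. Let $m=\lfloor(r-1)/2\rfloor$ and*
$$\gamma_{k,r}=\frac{2(k-1)^{m+1}}{m!}\times\begin{cases}\dfrac1r&\text{if }r\text{ is odd},\\[8pt]\dfrac1{r-1}+\dfrac{k-1}r&\text{if }r\text{ is even}.\end{cases}$$
*Then, as $n\to\infty$,*
$$D_{n,r}\sim\gamma_{k,r}\,n^m .$$
*The infimum of the distortion over all $r$-extensions is asymptotic to $\gamma_{k,r}n^m$ for even $r$, and to $\frac12\gamma_{k,r}n^m$ for odd $r$.*

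*Proof.* Combine Propositions 3 and 4. Evaluating the integrals with $\sigma^{-2m}(1-p)^{2m}=(k-1)^m$ gives $kJ/m!=\gamma_{k,r}$. ∎

When $r$ grows with $n$, we have a less precise result. Let $M_{n,r}$ be the largest possible probability that $\nu$ bits, each of mean $p$ and $(r-1)$-wise independent, all equal $1$.

**Proposition 5.** *For $3\le r\le n$,*
$$\frac2{nM_{n,r}}\le D_{n,r}\le\frac{8k}{M_{n,r}}.$$

*Proof.* If $\psi^P$ is $r$-admissible, the bits $\mathbf 1_{y_j\in\{0,k\}}$ are $(r-1)$-wise independent with mean $p$ under $P$. By (3),
$$2c(P)\le nP(A=\nu)+nP(B=\nu)\le nM_{n,r}.$$
Summing (3) over $a$ gives $C(P)\ge1$. This proves the lower bound.

Conversely, take an optimal law of the bits, symmetrized, and draw an independent uniform $t\in[0,1]$. Independently for each bit, replace a $1$ by level $k$ with probability $t$ and by level $0$ otherwise, and replace a $0$ by a uniform intermediate level. The resulting law is $P=\sum_sP(S=s)U_s$, and it has the marginals required by Proposition 2. Lemma 2 gives $c(P)\ge M_{n,r}$. With Chebyshev's inequality, it also gives
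$$C(P)\le P\Big[\frac n{S+1}\Big]\le2k+nP(S<p\nu/2)\le2k+\frac{4(k-1)n}\nu\le8k.\qquad∎$$

Benjamini, Gurel-Gurevich and Peled [1] proved that $1/M_{n,r}\ge\sum_{j\le m}\binom\nu j(k-1)^j$; see [10, (1.2)–(1.3)]. So $D_{n,r}$ is exponential in $n$ whenever $r$ is at least a fixed positive fraction of $n$.

So far the indices for different $n$ were unrelated. Our last axiom, due to Derks and Haller [2] for classical games, links them. It concerns a family $(\psi^n)_{n\ge r}$ with $k$ fixed.

> **Null attribute out axiom (NO):** If $v$ has $n+1$ attributes and does not depend on the last one, then $\psi^{n+1}_i(v)=\psi^n_i(v(\cdot,0))$ for all $i\le n$.

Both $\Phi$ and $\Psi$ satisfy (NO), by the integral in (2).

**Theorem 3.** *Fix $k\ge2$, and consider families of $r$-admissible indices satisfying* (NO).

1. *For $r=2$, the least possible value of $\sup_nD(\psi^n)$ is $(2k-1)^2$, and $\Psi$ attains it.*
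2. *For $r\ge3$, every such family has $D(\psi^n)\ge k^{n-1}>D(\Phi)/k$ for all $n\ge r$.*
3. *For $r\ge3$, $\Phi$ is the only such family with $C(\psi^n)\le k$ for all $n\ge r$.*

*Proof.* The first statement follows from Theorem 1.

Let $r\ge3$. By (NO), the probability $P$ defining $\psi^n$ is a marginal of the one defining $\psi^{n+1}$. By de Finetti's theorem, there is a random law $\pi$ on $\{0,\dots,k\}$ such that $P=\mathbb E\,\pi^{\otimes\nu}$ for every $n$. For $0<j<k$, Proposition 2 gives $\mathbb E\,\pi(j)=p$ and $\mathbb E\,\pi(j)^2=p^2$. Hence $\pi(j)=p$ almost surely, and $\pi=\pi_{p(1-t),pt}$ for some random $t\in[0,1]$. By (3),
$$c(P)\le nP(A=\nu)=np^\nu\,\mathbb E(1-t)^\nu,$$
$$C(P)\ge nP(B=0)=n\,\mathbb E(1-pt)^\nu\ge n\,\mathbb E(1-t)^\nu .$$
Together with Proposition 1, this proves the second statement.

Suppose now that $C(\psi^n)\le k$ for all $n$. Then $P(B=b)\le k/n$ for every $b$, and $B/\nu$ converges in law to $pt$. So every open interval receives, under the law of $pt$, at most $k$ times its length. As $pt$ lies in $[0,1/k]$, it is uniform there, and $P=P^*$. Conversely, $C(\Phi)\le k$ by Proposition 1. ∎

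## 5 Interpretation

The index $\psi^{P_\lambda}$ has a simple description. To evaluate attribute $i$, declare it free, and declare each other attribute free with probability $\lambda$. Freeze the remaining attributes at random intermediate levels. Then take the Shapley value of $i$ in the game where the free attributes move between their two extreme levels.

The choice $\lambda=1$ is efficient, and $\lambda=1/k$ gives $\Phi$. Models with pairwise terms prescribe only the mean of $\lambda$. This leaves room to mix $\lambda=1$ with $\lambda=1/(2k)$, as $\Psi$ does. Terms with three attributes also prescribe that $\lambda$ has variance zero, which explains the jump in Theorem 3. Without (NO), the number of free attributes need not be a mixture of binomial variables. Its fluctuations can then be reduced to make room for a path of mass of order $n^{-m}$.

**Example 1.** Take ten attributes with five levels, so that $n=10$ and $k=4$. The distortion of $\Phi$ is $989\,527$. The index $\Psi$ returns exactly the same importances on every $2$-additive model, and its total lies between $1/7$ and $7$ on every capacity. The optimum is $D_{10,2}=28$. If terms with three attributes are included and (NO) is required, the distortion is at least $262\,144$.

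For large $n$, Theorem 2 gives $D_{n,3}\sim\frac23(k-1)^2n$ and $D_{n,4}\sim\frac16(k-1)^2(3k+1)n$.

## 6 Related works

The index $\Phi$ and the representation $\psi^P$ come from [11]. Later work added an absolute importance index [6] and interaction indices [12]. Fried [4] determines which games can be distinguished by linear symmetric multichoice values. To our knowledge, no bound on the distortion of indices agreeing with $\Phi$ on small GAI terms was known. The two endpoints available were $\Phi$ itself and the efficient value of [7].

For classical games, Dubey, Neyman and Weber [3] represent semivalues as mixtures of product laws, and relate their boundedness to that of the mixing density. The proof of Theorem 3 adapts these two ideas. Lemma 3 follows Owen [9], whose multilinear extension was carried over to multichoice games by Jones and Wilson [8].

Squares of orthogonal polynomials and Gauss quadrature are classical tools for the moment problem. They were applied to limited independence in [1], and Peled, Yadin and Yehudayoff [10] proved that $M_{n,r}$ has order $n^{-m}$ for fixed $k$ and $r$. Through Proposition 5, their result places $D_{n,r}$ between the orders $n^{m-1}$ and $n^m$. Theorem 2 closes this gap and gives the constant. The difference is that a lower bound on the total for all capacities requires mass along a whole path from $0_N$ to $k_N$, and not only at the top vertex.

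## 7 Conclusion

We have measured how much classical efficiency can be recovered by a monotone index that keeps the structural axioms of Ridaoui, Grabisch and Labreuche, and their importances on $r$-additive models. With pairwise terms, the distortion can be bounded independently of the number of attributes. With terms of any larger fixed size, the best distortion grows polynomially, and it is exponential if null attributes must be removable. We have not determined the exponential rate of $D_{n,r}$ when $r$ is proportional to $n$, nor the optimum over nonlinear extensions when $r=2$.
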